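# Empirical Bayes $p$-values for One-Sided Hypotheses without the Zero Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

We study one-sided multiple testing for independent unit-variance Gaussian statistics whose means come from an unknown prior. Seo, Lim, Choi and Jeong proposed computing $p$-values from a null distribution fitted by maximum likelihood to the statistics below a truncation point. Their argument assumes that no signal falls below that point, which fails in this model whenever signals exist. We ask in which direction the fit then errs.

For every prior with a positive null proportion, we show that the population version of the nonparametric fit errs on the safe side. Beyond the truncation point, it lies between the null part of the marginal density and the marginal density itself, and its $p$-values are valid. The bias decreases with the truncation point and vanishes as that point tends to $-\infty$. No separation between null and non-null means is needed.

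For $m$ hypotheses, suppose that the null proportion is bounded below, the null means have a bounded first moment, and the truncation point is at most a small multiple of $\sqrt{\log m}$ in absolute value. Then the Benjamini–Hochberg (BH) procedure and a matched Storey–BH procedure, applied above the truncation point at level $q$, have false discovery rate (FDR) at most $q+O(m^{-c})$, uniformly over the prior, for a small absolute $c>0$. For each such prior with signals and $q$ below the null proportion, slowly lowering the truncation point gives the matched procedure the limiting power of the oracle. With a Storey parameter close to one, FDR control can fail.

## 1 Introduction

### 1.1 One-Sided Tests with an Estimated Null Distribution

Let $Z_i\sim N(\mu_i,1)$, $i=1,\dots,m$, and consider
$$H_{0,i}:\mu_i\le0\qquad\text{vs.}\qquad H_{1,i}:\mu_i>0 .$$
The usual $p$-values $p_i^{\rm std}=1-\Phi(Z_i)$ lose power when many null means are negative. Seo et al. (2025) replace them by
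$$p_i^{\rm EB}=1-\hat F_0(Z_i),$$
where $\hat F_0$ is a Gaussian mixture with nonpositive means, fitted by maximum likelihood to the statistics below a truncation point $\xi$.

The fit is justified by the zero assumption of Efron (2004), under which every statistic below $\xi$ is null. A Gaussian statistic with positive mean can take any value, so the fitted sample is in fact contaminated. The fit is then extrapolated into the right tail, where an underestimate would produce false discoveries. Our question is whether the contamination can cause such an underestimate.

### 1.2 Problem Setting

We work in the hierarchical model
$$\mu_i\overset{\rm i.i.d.}{\sim}G=\pi_0M_0+\pi_1M_1,\qquad Z_i\mid\mu_i\overset{\rm ind.}{\sim}N(\mu_i,1),\tag{1}$$
where $\pi_0=1-\pi_1\in(0,1]$, and $M_0$ and $M_1$ are distributions on $(-\infty,0]$ and $(0,\infty)$. Put
$$f_j(z)=\int\phi(z-\mu)\,dM_j(\mu),\qquad f=\pi_0f_0+\pi_1f_1 .$$
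The corresponding distribution functions are $F_j$ and $F$, and a bar denotes an upper tail, as in $\bar F=1-F$. The empirical distribution function is $\mathbb F_m$, and $p_i^{\rm oracle}=\bar F_0(Z_i)$.

The FDR is the expected proportion of rejections that are null. The true positive rate (TPR) is the expected proportion of non-nulls that are rejected. We never impose a condition on $M_1$.

### 1.3 Existing Methods and Their Applicability

Seo et al. (2025) prove consistency for two one-parameter null families, assuming a correct family and the zero assumption. They leave open both FDR control and a data-adaptive choice of $\xi$. Truncated likelihoods for empirical nulls go back to Efron (2007), and they need not be safe. In a flexible Gaussian–Hermite family, Kim et al. (2026) exhibit a fitted tail much thinner than the true one. Ignatiadis and Sen (2025) obtain asymptotic FDR control from nonparametric likelihood $p$-values in a different, correctly specified model.

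A second group of methods keeps $p_i^{\rm std}$ and adjusts the BH procedure (Benjamini and Hochberg, 1995) by a single multiplier. It includes Storey–BH (Storey et al., 2004), conditioning (Zhao et al., 2019; Ellis et al., 2020), discarding (Tian and Ramdas, 2019), and the min-Storey estimators of Gao and Roquain (2026). These come with finite-sample guarantees, but one multiplier cannot reproduce the shape of $\bar F_0$.

A third approach maximizes over all priors compatible with the data. See Chi (2008) for finitely many null distributions, and Ignatiadis and Wager (2022) for general empirical Bayes functionals. Such bounds are conservative by construction. Chi also gives a condition for consistency of the likelihood estimate that treats all observations as null. Here we show that a point estimate, with no confidence set, is conservative in the limit for every prior.

Our tools are classical. Gradient functions and total positivity were used for mixture likelihoods by Lindsay (1983) and Lindsay and Roeder (1993). Our lower bound is in the spirit of the Chebyshev–Markov–Stieltjes inequalities (Karlin and Studden, 1966). The sampling argument uses the midpoint comparison for convex models (see Patilea, 2001) and the martingale of Storey et al. (2004), which Chi also combines with an empirical distribution bound.

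### 1.4 Our Contributions

We study the truncated nonparametric maximum likelihood estimator (NPMLE), which is fitted over all mixtures with nonpositive means.

- **Validity.** For every prior in (1) and every $\xi$, the population fit lies between $\pi_0f_0$ and $f$ on $[\xi,\infty)$. Its $p$-values there are at least the oracle $p$-values (Theorem 1).
- **The truncation point.** The bias is monotone in $\xi$ and tends to zero as $\xi\to-\infty$ (Theorem 2). This includes priors with a positive density through zero.
- **FDR control.** Suppose that $\pi_0$ is bounded below, $M_0$ has a bounded first moment, and $|\xi|$ is at most a small multiple of $\sqrt{\log m}$. Then BH and a matched Storey–BH procedure, applied above $\xi$, control the FDR up to a uniform, polynomially small error (Theorem 3). An arbitrary Storey parameter is not safe (Proposition 1).
- **Power.** Fix such a prior with signals. With any fixed $\xi<0$, the matched procedure makes every discovery of Storey–BH, conditioning and discarding, run at the usual cutoff $1/2$, with probability tending to one. If $q<\pi_0$ and $\xi\to-\infty$ slowly, it has the limiting power of the oracle (Theorem 4).

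**Outline.** Section 2 defines the estimator and states the validity results. Section 3 compares power, and Section 4 discusses limitations. All proofs are in the appendices.

## 2 Methods

### 2.1 The Truncated NPMLE and Its Population Version

Let $\mathcal C$ be the cone of functions $g(z)=\int\phi(z-\theta)\,dM(\theta)$, where $M$ is a finite measure on $(-\infty,0]$. Let $\mathcal F$ be the set of probability densities in $\mathcal C$.

We call $\hat f_0\in\mathcal F$ an *approximate truncated NPMLE* if it is computed from $\xi$ and the statistics not exceeding $\xi$, and if
$$\frac1m\sum_{i:Z_i\le\xi}\log\frac{\hat f_0(Z_i)}{\hat F_0(\xi)}$$
is within $m^{-1/3}$ of its supremum over $\mathcal F$. Put
$$\hat\pi_0=\mathbb F_m(\xi)/\hat F_0(\xi).$$
This is Storey's estimator for the $p_i^{\rm EB}$ at the matched parameter $\lambda=1-\hat F_0(\xi)$. Profiling out the scale shows that $\hat g=\hat\pi_0\hat f_0$ maximizes
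$$\ell_m(g)=\int_{(-\infty,\xi]}\log g\,d\mathbb F_m-\int_{-\infty}^\xi g\tag{2}$$
over $\mathcal C$, to within $m^{-1/3}$.

*Remark 1.* Seo et al. (2025) take the best of three fits, one of which uses a grid on $[\min_iZ_i,0]$. Their estimate is an approximate truncated NPMLE once the grid spacing $h$ satisfies $h^2\le m^{-1/3}\Phi(\xi)$; see Appendix F.

The population counterpart of $\hat g$ minimizes
$$K(g)=\int_{-\infty}^\xi\{f\log(f/g)-f+g\}.$$

**Lemma 1.** *The criterion $K$ has a unique minimizer $g_\xi^*$ in $\mathcal C$. It is the only nonzero $g\in\mathcal C$ satisfying*
$$\int_{-\infty}^\xi g=F(\xi),\qquad D(\theta):=\int_{-\infty}^\xi\Big(\frac{f(z)}{g(z)}-1\Big)\phi(z-\theta)\,dz\le0\quad\text{for all }\theta\le0.\tag{3}$$
*The function $D$ is entire and vanishes on the support of the mixing measure $M_\xi^*$ of $g_\xi^*$. For each $t$, the value $g^*_\xi(t)$ is continuous in $(G,\xi)$, with the weak topology on $G$.*

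The proof is in Appendix A. We write $g^*_\xi=\pi^*_\xi f^*_\xi$ with $f^*_\xi\in\mathcal F$, and $F^*_\xi$ for the distribution function of $f^*_\xi$.

### 2.2 Validity without the Zero Assumption

When signals are present, $g^*_\xi$ oscillates around $f$ on the region where it is fitted. Outside that region, its position is always the same.

**Theorem 1.** *For every prior in (1) and every $\xi\in\mathbb R$, the following hold.*

*(i) For all $t\ge\xi$,*
$$\pi_0f_0(t)\le g^*_\xi(t)\le f(t).$$
*Moreover, $(g^*_\xi-\pi_0f_0)/\phi$ is nondecreasing on $[\xi,\infty)$ and is at least $\pi_1F_1(\xi)/\Phi(\xi)$ there.*

*(ii) We have $\pi_0\le\pi^*_\xi\le1$, and $\bar F^*_\xi(t)\ge\bar F_0(t)$ for all $t\ge\xi$.*

Thus the null proportion and the null tail are each estimated conservatively. The proof, in Appendix B, counts zeros. Each negative atom of the fit forces two crossings of $f$ and $g^*_\xi$ below $\xi$, and the boundary at zero forces one more. This uses up all but at most one of the crossings that Descartes' rule allows, which determines the behavior beyond $\xi$.

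### 2.3 The Role of the Truncation Point

**Theorem 2.** *For every prior in (1), the following hold.*

*(i) If $\xi<\xi'\le t$, then $g^*_\xi(t)\le g^*_{\xi'}(t)$.*

*(ii) As $\xi\to-\infty$, $g^*_\xi\to\pi_0f_0$ pointwise and in $L^1(\mathbb R)$.*

Part (ii) concerns extrapolation over a growing distance. Although the contamination below $\xi$ becomes small, it could in principle be amplified between $\xi$ and $t$. Theorem 1 confines every limit of the fits between $\pi_0f_0$ and $f$, and we show that $\pi_0f_0$ is the only member of $\mathcal C$ in that band. The proof is in Appendix C.

### 2.4 Multiple Testing Procedure

Algorithm 1 is the step-up procedure for the $p_i^{\rm EB}$, restricted to the statistics that were not used in the fit.

> **Algorithm 1.** Input: $Z_1,\dots,Z_m$, a truncation point $\xi$, and a level $q\in(0,1)$.
>
> 1. Compute an approximate truncated NPMLE $\hat f_0$ and the estimate $\hat\pi_0$. If no $Z_i\le\xi$, reject nothing.
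> 2. Set $\tilde\pi=1$ (BH) or $\tilde\pi=\hat\pi_0$ (matched Storey–BH).
> 3. With $R(t)=\#\{i:Z_i>t\}$, compute
> $$T=\inf\big\{t\ge\xi:\ m\tilde\pi\,\{1-\hat F_0(t)\}\le qR(t)\big\}.$$
> 4. Reject $H_{0,i}$ if $Z_i>T$.

For $A\ge1$, let $\mathcal G_A$ be the class of priors with $\pi_0\ge1/A$ and $\int|\mu|\,dM_0\le A$.

**Theorem 3.** *There are absolute constants $a,c>0$, and for each $A$ an integer $m_0(A)$, with the following property. Let $m\ge m_0(A)$ and $G\in\mathcal G_A$. Let $\xi$ be a constant or an order statistic of prespecified rank, and put $\delta_m=\mathbb P(|\xi|>a\sqrt{\log m})$.*

*(i) With probability at least $1-2/m-\delta_m$,*
$$\Big|\frac{\hat\pi_0}{\pi^*_\xi}-1\Big|\le m^{-c},\qquad\sup_{\xi\le t\le2\sqrt{\log m}}\Big|\frac{1-\hat F_0(t)}{\bar F^*_\xi(t)}-1\Big|\le m^{-c},\tag{4}$$
*and $p_i^{\rm EB}\ge(1-m^{-c})\,p_i^{\rm oracle}$ for every null $i$ with $Z_i>\xi$.*

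*(ii) With either choice of $\tilde\pi$, Algorithm 1 satisfies*
$$\mathrm{FDR}\le\frac{q}{(1-m^{-c})^2}+\frac2m+\delta_m .$$

The proof is in Appendix D. The theorem covers the global null and arbitrarily sparse or weak signals. For a fixed prior, the 85th percentile used by Seo et al. (2025) has $\delta_m\to0$.

Mass at zero cannot be distinguished from mass just above zero. Hence no estimator of $\pi_0$ is uniformly consistent over $\mathcal G_A$ when $A>1$. The uniformity in Theorem 3 is possible because the bias has a known sign.

Some restriction on the Storey parameter is necessary, because the fitted left tail can be too heavy.

**Proposition 1.** *Let $\xi=0$, and run Algorithm 1 with*
$$\tilde\pi=\frac{1+\#\{i:p_i^{\rm EB}>\lambda\}}{m(1-\lambda)}.$$
*For all $q,\varepsilon\in(0,1)$, there are a two-point prior and a fixed $\lambda<1$ for which the limiting FDR exceeds $1-\varepsilon$.*

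The proof is in Appendix E.

## 3 Power Comparison

### 3.1 Methods for Comparison

Each of the following methods rejects $p_i^{\rm std}\le s$, where $s$ is the largest value up to a cap $\kappa$ such that
$$m\check\pi s\le q\max\big(1,\#\{i:p_i^{\rm std}\le s\}\big).$$

- **StBH** uses $\check\pi=(1+\#\{p_i^{\rm std}>\lambda\})/\{m(1-\lambda)\}$ and $\kappa=\lambda$.
- **D-StBH** (discarding) uses $\check\pi=(1+\#\{\lambda<p_i^{\rm std}\le\tau\})/\{m(\tau-\lambda)\}$ and $\kappa=\tau<1$.
- **C-StBH** (conditioning) applies Storey–BH to the values $p_i^{\rm std}/\tau$ that do not exceed one. Its multiplier is that of D-StBH with $\lambda\tau$ in place of $\lambda$, and $\kappa\le\tau$.

The *oracle* is the step-up procedure for the $p_i^{\rm oracle}$ with multiplier $\pi_0$.

### 3.2 Results

**Theorem 4.** *Fix $G\in\mathcal G_A$ with $\pi_1>0$, and run Algorithm 1 with $\tilde\pi=\hat\pi_0$.*

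*(i) Let $\xi$ be fixed. If $\xi<\Phi^{-1}(1-\tau)$, then with probability tending to one the rejection set contains those of D-StBH and C-StBH. If $\xi<\Phi^{-1}(1-\lambda)$, the same holds for StBH.*

*(ii) Let $\xi=\xi_m\to-\infty$ be deterministic, with $|\xi_m|\le a\sqrt{\log m}$. Then $\hat\pi_0\to\pi_0$ and $\sup_t|\hat F_0(t)-F_0(t)|\to0$ in probability. If $q<\pi_0$, then*
$$\mathrm{FDR}\to q,\qquad\mathrm{TPR}\to\bar F_1(t_q),$$
*where $t_q$ solves $\pi_0\bar F_0(t)=q\bar F(t)$. These are also the limits for the oracle.*

In part (i), the fit uses only $p$-values that D-StBH and C-StBH throw away. In part (ii), it uses a vanishing fraction of the data. The proof is in Appendix E.

### 3.3 Numerical Example

Take $G=0.9\,\delta_{-1}+0.1\,\delta_3$ and $q=0.1$, one of the designs of Seo et al. (2025). The table gives limits as $m\to\infty$, evaluated from the threshold equations; they are not simulation results. The fourth row uses the multiplier $\min_z f(z)/\phi(z)$, which bounds from below the limit of every interval-based Storey estimate.

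| Method | Multiplier | Threshold | TPR |
|---|---|---|---|
| StBH, $\lambda=1/2$ | 1.51 | 2.63 | 0.64 |
| BH on $p_i^{\rm std}$ | 1 | 2.45 | 0.71 |
| D-StBH, $\lambda=1/4$, $\tau=1/2$ | 0.405 | 2.04 | 0.83 |
| Best interval | 0.203 | 1.68 | 0.91 |
| Algorithm 1 as in Theorem 4(ii), and oracle | 0.9 | 1.26 | 0.96 |

## 4 Conclusion and Discussion

For one-sided Gaussian hypotheses, the truncated NPMLE does not need the zero assumption. Contamination makes its limiting $p$-values conservative beyond the truncation point, and lowering that point removes the excess. The bias therefore always favors a smaller $\xi$, at the cost of fitting fewer observations.

Three limitations remain. First, the constants $a$ and $c$ from our proof are very small, so Theorem 3 is a uniform asymptotic guarantee and not a usable numerical bound. Theorem 2 gives no rate.

Second, we treat the matched Storey parameter and show that a parameter near one can fail. We do not settle $\lambda=1/2$ with truncation at the 85th percentile.

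Third, the FDR bound uses independence and the hierarchical model. The proof of (4), however, is deterministic once $|\xi|\le a\sqrt{\log m}$ and $\mathbb F_m$ is within $m^{-1/3}$ of $F$, so it may be a starting point under weak dependence.

## Appendix A. Proof of Lemma 1

In all appendices, $\int^\xi$ denotes integration over $(-\infty,\xi]$, and we drop the subscript $\xi$ when it is fixed. Put $e_\theta(z)=e^{\theta z}$ and
$$L_0=\pi_0f_0/\phi,\qquad L_1=\pi_1f_1/\phi,\qquad L=L_0+L_1,\qquad L^*=g^*/\phi .$$
Since $\phi(z-\theta)/\phi(z)=e^{\theta z-\theta^2/2}$, these are mixtures of the functions $e_\theta$. In particular, $L_0$ and $L^*$ are nonincreasing, and $L_1$ is nondecreasing.

*Existence.* The ratio $f/(\pi_0f_0)=1+L_1/L_0$ is bounded on $(-\infty,\xi]$, so $K(\pi_0f_0)<\infty$. By Jensen's inequality, $\int^\xi g$ is bounded along a minimizing sequence. The total mass of the mixing measure is at most $\int^\xi g/\Phi(\xi)$, so a subsequence of the mixing measures converges vaguely. The corresponding functions converge pointwise. The integrand of $K$ is nonnegative, so Fatou's lemma shows that the limit is a minimizer.

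*Characterization.* Rescaling a minimizer $g$ gives the equality in (3). Adding $\varepsilon\phi(\cdot-\theta)$ and letting $\varepsilon\downarrow0$ gives $D(\theta)\le0$, by monotone convergence.

Conversely, let $g$ satisfy (3), and let $\tilde g\in\mathcal C$ have mixing measure $\tilde M$. Since $\log x\le x-1$,
$$K(\tilde g)\ge K(g)-\int D\,d\tilde M\ge K(g).$$
Equality forces $\tilde g=g$ on $(-\infty,\xi]$, and hence everywhere by analyticity.

By (3), $\int^\xi(f/g^*)\,e_\theta\phi$ is finite for $\theta\le0$. It is then finite for all real $\theta$, because $z\le\xi$. Thus $D$ is entire. Also $\int D\,dM^*=F(\xi)-\int^\xi g^*=0$, so $D$ vanishes on the support of $M^*$.

*Continuity.* Let $(G_n,\xi_n)\to(G,\xi)$. The fitted measures have mass at most $1/\Phi(\xi_n)$. Let $M$ be a vague subsequential limit, with mixture $g$. Fatou's lemma gives
$$\int^\xi g\le F(\xi),\qquad\int^\xi\frac{f(z)}{g(z)}\phi(z-\theta)\,dz\le\Phi(\xi-\theta)\quad(\theta\le0).$$
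In particular, $g\ne0$. Integrating the second inequality against $M$ gives $F(\xi)\le\int^\xi g$. Hence $g$ satisfies (3) and equals $g_\xi^*$. ∎

## Appendix B. Proof of Theorem 1

We use two classical consequences of Rolle's theorem (Pólya and Szegő, 1976, Part V, Chapter 1; Karlin, 1968, Chapter 5). Zeros are real and are counted with multiplicity unless called distinct.

**(V)** If a nonzero signed measure $\sigma$ has exponential moments of all orders and changes sign at most $n$ times, then $x\mapsto\int e^{xy}\,d\sigma(y)$ has at most $n$ zeros.

**(E)** A nonzero function $\sum_ip_i(z)e^{\theta_iz}$, with polynomials $p_i$ satisfying $\sum_i(\deg p_i+1)\le n$, has at most $n-1$ zeros.

Up to positive factors, $f-g^*$ is a transform of $G-M^*$ as in (V), and $D$ is a transform of $(f-g^*)\mathbb I\{z\le\xi\}\,dz$.

**Lemma B.1.** *Let $a_1=0$ and $a_2,\dots,a_n\le0$. Put $P_j=(\partial-a_1)\cdots(\partial-a_j)$, with $P_0$ the identity. Let $\Lambda$ be a finite nonnegative combination of functions $e_\mu$ with $\mu>0$, possibly zero. Suppose that $U$ is smooth, $P_nU\ge0$ on $\mathbb R$, and $U-\Lambda$ has at least $n$ distinct zeros in $(-\infty,\xi]$. Then $U\ge0$ and $U'\ge0$ on $[\xi,\infty)$.*

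*Proof.* Apply Rolle's theorem successively to $e^{-a_jz}P_{j-1}(U-\Lambda)$. This gives points $\xi\ge y_0\ge y_1\ge\dots\ge y_{n-1}$ with
$$P_jU(y_j)=P_j\Lambda(y_j)\ge0 .$$
If $P_{j+1}U\ge0$ on $[y_j,\infty)$, then $e^{-a_{j+1}z}P_jU$ is nondecreasing there. It follows that $P_jU\ge0$ on $[y_j,\infty)$, a set that contains $[y_{j-1},\infty)$ when $j\ge1$. Downward induction from $j=n-1$ gives the claim, since $P_0U=U$ and $P_1U=U'$. ∎

*Proof of Theorem 1.* If $\pi_1=0$, then $g^*=f$ and all claims are immediate. In Steps 1–4, assume that $\pi_1>0$ and that $G$ has finite support.

*Step 1. The atoms of the fit.* The nonzero measure $G-M^*$ changes sign finitely often. By (V), $f-g^*$ has finitely many zeros, and therefore so does $D$. Hence $M^*$ has finite support.

Let $\theta_1,\dots,\theta_k$ be its negative atoms, and put $n=2k+1$. Each $\theta_i$ is a local maximum of $D$, so it is a zero of multiplicity at least two. By (3),
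$$\int D\,dG=\int^\xi\frac{(f-g^*)^2}{g^*}>0 .$$
Thus $D$ is positive somewhere in $(0,\infty)$. Since $D(0)\le0$, it has a zero in $[0,\infty)$, and so has at least $n$ zeros in total. By (V),
$$f-g^*\text{ changes sign at least }n\text{ times in }(-\infty,\xi).\tag{B.1}$$

Each atom of $M^*$ accounts for at most two sign changes of $G-M^*$. Therefore (B.1) and (V) force zero to be an atom of $M^*$, so $D(0)=0$. They also show that $f-g^*$ has at most $n+1$ zeros in $\mathbb R$.

*Step 2. The upper bound.* We show that
$$f>g^*\quad\text{on }[\xi,\infty).\tag{B.2}$$
The inequality holds for large $z$, because $L_1\to\infty$ and $L^*$ is nonincreasing.

Suppose that it fails somewhere in $[\xi,\infty)$. By the counts in Step 1, $f-g^*$ then has exactly one zero in $[\xi,\infty)$, which is simple, and exactly $n$ sign changes in $(-\infty,\xi)$. Hence $f<g^*$ just to the left of $\xi$, which makes $D(\theta)<0$ for large $\theta$.

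Since $D$ is positive somewhere in $(0,\infty)$, it has a zero in $(0,\infty)$. Together with the zeros at $0$ and the $\theta_i$, this gives $n+1$ zeros, contradicting (V).

*Step 3. The lower bound.* Take $a_1=0$ and $a_{2i}=a_{2i+1}=\theta_i$, and put $H=L^*-L_0$. The operator $P_n$ annihilates $L^*$, so
$$P_nH=-P_nL_0=-\pi_0\int\mu\prod_{i=1}^k(\mu-\theta_i)^2\,e^{\mu z-\mu^2/2}\,dM_0(\mu)\ge0 .\tag{B.3}$$
By (B.1), $H-L_1=L^*-L$ has at least $n$ distinct zeros below $\xi$. Lemma B.1 shows that $H$ is nonnegative and nondecreasing on $[\xi,\infty)$.

*Step 4. The value at $\xi$.* Define
$$\langle u,v\rangle=\int^\xi uv\,\phi/L^*,\qquad E_j=\ker P_j,$$
and let $\Pi$ be the orthogonal projection onto $E_n$. We regard $\Pi u$ as an exponential polynomial on all of $\mathbb R$.

We have $\langle L-L^*,e_\theta\rangle=e^{\theta^2/2}D(\theta)$. The zeros of $D$ found in Step 1 therefore give $L-L^*\perp E_n$. As $L^*\in E_n$, it follows that $L^*=\Pi L$, and
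$$H=(\Pi L_0-L_0)+\Pi L_1 .$$

If a nonzero exponential polynomial $u$ is orthogonal to $E_j$, then $\theta\mapsto\langle u,e_\theta\rangle$ vanishes at $a_1,\dots,a_j$, with multiplicity. By (V), $u$ changes sign at least $j$ times below $\xi$. Apply this to $U=\Pi L_0-L_0$, which satisfies $P_nU\ge0$ by (B.3). Lemma B.1 with $\Lambda=0$ gives $U(\xi)\ge0$.

Next let $u_j\in E_j$ be a unit vector orthogonal to $E_{j-1}$. It changes sign at least $j-1$ times below $\xi$, and by (E) it has no other zeros. We may therefore take $u_j(\xi)>0$.

By (V), the only zeros of $\theta\mapsto\langle u_j,e_\theta\rangle$ are $a_1,\dots,a_{j-1}$. This function is positive for large $\theta$, and hence for all $\theta>0$. Thus $\langle u_j,L_1\rangle>0$ for every $j$. Since $u_1$ is constant,
$$H(\xi)\ge\sum_{j=1}^n\langle u_j,L_1\rangle u_j(\xi)\ge\frac{\langle1,L_1\rangle}{\langle1,1\rangle}\ge\frac{\int^\xi L_1\phi}{\Phi(\xi)}=\frac{\pi_1F_1(\xi)}{\Phi(\xi)} .$$
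The third inequality is Chebyshev's association inequality for the nondecreasing functions $L_1$ and $1/L^*$.

*Step 5. General priors.* Approximate $M_0$ and $M_1$ weakly by finitely supported distributions on their half-lines. By Lemma 1, the inequalities in (i) pass to the limit.

For (ii), (3) gives $\pi^*=F(\xi)+\int_\xi^\infty g^*$, which lies in $[\pi_0,1]$ by (i). The ratio $r=g^*/(\pi_0f_0)=1+H/L_0$ is nondecreasing on $[\xi,\infty)$. Since $L_0(\xi)\Phi(\xi)\le\pi_0F_0(\xi)$,
$$r(\xi)\ge1+\frac{\pi_1F_1(\xi)}{\pi_0F_0(\xi)}=\frac{\int^\xi g^*}{\pi_0F_0(\xi)} .$$
Hence, for $t\ge\xi$,
$$\pi^*F^*(t)\le r(t)\pi_0F_0(t),\qquad\pi^*\bar F^*(t)\ge r(t)\pi_0\bar F_0(t).$$
Dividing gives $\bar F^*(t)/F^*(t)\ge\bar F_0(t)/F_0(t)$, which is the claim. ∎

## Appendix C. Proof of Theorem 2

*Part (i).* By Lemma 1, we may assume that $G$ has finite support and $\pi_1>0$. The map $\xi\mapsto g^*_\xi(t)$ is continuous. It therefore suffices to show, for each $\xi'\le t$, that $g^*_\xi(t)\le g^*_{\xi'}(t)$ for all $\xi<\xi'$ close enough to $\xi'$. By (B.2), we may take $\xi$ so close that $f>g^*_{\xi'}$ on $[\xi,\xi']$.

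Suppose that $g^*_\xi(t)>g^*_{\xi'}(t)$, and let $s$ be the number of sign changes of $g^*_\xi-g^*_{\xi'}$ in $(-\infty,t)$. The difference of the two functions in (3) is
$$B(\theta):=D_{\xi'}(\theta)-D_\xi(\theta)=\int^{\xi'}h(z)\phi(z-\theta)\,dz,$$
where $h$ has the sign of $g^*_\xi-g^*_{\xi'}$ on $(-\infty,\xi]$ and is positive on $(\xi,\xi']$. So $h$ changes sign at most $s$ times. Consequently, $B$ has at most $s$ zeros and is positive for large $\theta$.

By (V), the finitely supported measure $\sigma=M^*_{\xi'}-M^*_\xi$ changes sign at least $s$ times. If it changes sign exactly $s$ times, then $g^*_{\xi'}-g^*_\xi$ stays negative beyond $t$, so the rightmost atom of $\sigma$ is negative. In either case, $\sigma$ has atoms $x_0<\dots<x_s$ of alternating signs, the last one negative.

At a positive atom of $\sigma$ we have $D_{\xi'}=0$, so $B\ge0$. At a negative atom we have $D_\xi=0$, so $B\le0$. Choose $x_{s+1}>x_s$ with $B(x_{s+1})>0$. Then $(-1)^{s+1-i}B(x_i)\ge0$ for every $i$.

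Write $B=QB_1$, where $Q$ is a polynomial of degree at most $s$ and $B_1>0$. The divided difference
$$\sum_{i=0}^{s+1}\frac{Q(x_i)}{\prod_{j\ne i}(x_i-x_j)}$$
is zero because $\deg Q\le s$. But its terms are nonnegative and the last is positive, a contradiction.

*Part (ii).* The measures $M^*_\xi$ have mass at most one. Let $M$ be a vague limit along a sequence $\xi\to-\infty$, and define the entire function
$$H(z)=\int e^{\theta z-\theta^2/2}\,d(M-\pi_0M_0)(\theta).$$
Theorem 1 gives $0\le H\le L_1$ on $\mathbb R$. Thus $|H|\le1$ on the negative axis, and $H(x)\to0$ as $x\to-\infty$. For $z=x+iy$, we also have $|H(z)|\le2$ when $x\ge0$, and $|H(z)|\le2e^{x^2/2}$ when $x<0$.

In the quadrant $x\le0\le y$, consider $H(z)e^{-i\varepsilon z^2}$, whose modulus is $|H(z)|e^{2\varepsilon xy}$. This is at most $2$ on both boundary rays and on the ray $y=|x|/(4\varepsilon)$. The last ray divides the quadrant into two sectors of opening less than $\pi/2$.

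The Phragmén–Lindelöf theorem (Titchmarsh, 1939, §5.61) says that, in such a sector, a holomorphic function of growth $O(e^{C|z|^2})$ obeys any constant bound that holds on the boundary. So the bound $2$ holds throughout the quadrant. Letting $\varepsilon\downarrow0$ and reflecting in the real axis shows that $H$ is bounded on $\mathbb C$. By Liouville's theorem it is constant, and the constant is zero.

Hence $g^*_\xi\to\pi_0f_0$ pointwise. Finally, $g^*_\xi\le f$ on $[\xi,\infty)$ and $\int^\xi g^*_\xi=F(\xi)\to0$, so dominated convergence gives convergence in $L^1$. ∎

## Appendix D. Proof of Theorem 3

Put $l=\sqrt{\log m}$, $a=10^{-4}$ and $c=10^{-7}$. Constants $C$ depend only on $A$, and $m$ is large in terms of $A$.

**Lemma D.1.** *If $G\in\mathcal G_A$, $|\xi|\le al$ and $\sup_z|\mathbb F_m(z)-F(z)|\le m^{-1/3}$, then (4) holds.*

*Proof.* Markov's inequality gives $M_0([-2A,0])\ge1/2$, so
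$$L_0(z)\ge C^{-1}e^{-2A\max(z,0)}.\tag{D.1}$$
Also $\mathbb F_m(\xi)\ge\pi_0\Phi(\xi)-m^{-1/3}>0$, so the fit is defined. The mixing measure of $\hat g+g^*$ has mass
$$W\le1+1/\Phi(\xi)\le m^{a^2}.$$
Define
$$s=\frac{\hat g-g^*}{\hat g+g^*},\qquad\Delta=\frac{\hat g-g^*}{\phi}.$$

*Step 1. A basic inequality.* Compare $\hat g$ with $(\hat g+g^*)/2$ in (2). Since $\log(1+s)\le s$,
$$\frac12\int^\xi(\hat g-g^*)\le\int^\xi s\,d\mathbb F_m+m^{-1/3}.$$
Next integrate (3) against the mixing measure of $\hat g$. Since $\hat g/g^*-1=2s/(1-s)\ge2s+s^2$,
$$\int^\xi(2s+s^2)f\le\int^\xi(\hat g-g^*).$$
Together these give
$$\int^\xi s^2f\le2\int^\xi s\,d(\mathbb F_m-F)+2m^{-1/3}.\tag{D.2}$$

*Step 2. The empirical term.* Fix $z$, and let $\mathbb E_z$ denote expectation under the posterior of $\theta$ for the mixture $\hat g+g^*$. Differentiating $s$ gives $|s'(z)|\le2\,\mathbb E_z|\theta-z|$. By Jensen's inequality,
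$$\exp\big\{\tfrac12(\mathbb E_z|\theta-z|)^2\big\}\le\mathbb E_ze^{(\theta-z)^2/2}=\frac{W}{\sqrt{2\pi}\,(\hat g+g^*)(z)} .$$
For $z\le\xi$, Theorem 1 gives $g^*(z)\ge\phi(z)L^*(\xi)\ge\phi(z)L_0(\xi)$. With (D.1), this yields
$$|s'(z)|\le C(l+|z|)\qquad(z\le\xi).$$

Put $b=m^{1/9}$, and note that $F(-b)\le2A/b+\Phi(-b/2)$. Use $|s|\le1$ below $-b$, and integrate by parts on $(-b,\xi]$. The right side of (D.2) is then at most $C(b^{-1}+m^{-1/3}b^2)$. Hence
$$\int^\xi s^2f\le Cm^{-1/9}.\tag{D.3}$$

*Step 3. A uniform bound on an interval.* Let $J=[-2al,-al]\subset(-\infty,\xi]$. On $J$, we have $f\ge m^{-2a^2}/C$ by (D.1), and $s$ is $Cl$-Lipschitz. Therefore
$$\sup_J|s|^3\le Cl\int_Js^2\le Cl\,m^{-1/9+2a^2}.$$
Also $|\Delta|\le|s|\,We^{z^2/2}\le|s|\,m^{3a^2}$ on $J$. It follows that $\sup_J|\Delta|\le m^{-1/28}$.

*Step 4. Extrapolation.* The function $\Delta$ is entire. On $\operatorname{Re}z\ge-3al$ it satisfies $|\Delta|\le We^{9a^2l^2/2}\le m^{6a^2}$. Thus
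$$v(\zeta)=\frac{\log|\Delta(al\zeta)|}{\log m}$$
is subharmonic, at most $6a^2$ on $\operatorname{Re}\zeta\ge-3$, and at most $-1/28$ on $[-2,-1]$. (If $\Delta\equiv0$, there is nothing to prove in this step.) Define
$$u(\zeta)=\int_{-2}^{-1}\log\Big|\frac{\zeta+6+x}{\zeta-x}\Big|\,dx .$$
On this half-plane, $u$ is bounded and continuous, and it is harmonic off $[-2,-1]$. It vanishes on $\operatorname{Re}\zeta=-3$. On $[-2,-1]$, it is at most $\log4+1+\log2<4$. The maximum principle for subharmonic functions bounded above gives $v+u/112\le6a^2$ throughout the half-plane.

For real $\zeta\in[-1,3/a]$,
$$u(\zeta)\ge\log\Big(1+\frac2{\zeta+2}\Big)\ge\frac2{\zeta+4}\ge\frac a2 .$$
Hence $v\le6a^2-a/224\le-3c$ there. In the original variable,
$$|\Delta(t)|\le m^{-3c}\qquad(\xi\le t\le3l).$$

*Step 5. Tail probabilities.* Let $\xi\le t\le2l$. We have $|\Delta|\le W$ on $[0,\infty)$, and $\bar\Phi(3l)\le m^{-5/2}\bar\Phi(2l)$. Therefore
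$$\int_t^\infty|\hat g-g^*|\le2m^{-3c}\,\bar\Phi(t).$$
On the other hand, Theorem 1 and (D.1) give
$$\int_t^\infty g^*\ge L_0(3l)\{\bar\Phi(t)-\bar\Phi(3l)\}\ge m^{-c}\,\bar\Phi(t).$$
So the upper tails of $\hat g$ and $g^*$ agree up to relative error $2m^{-2c}$.

Finally, $\int^\xi(\hat g-g^*)=\mathbb F_m(\xi)-F(\xi)$, so $|\hat\pi_0-\pi^*|\le m^{-1/3}+2m^{-3c}$. Since $\pi^*\ge1/A$, both bounds in (4) follow. ∎

*Proof of Theorem 3.* Let $\mathcal E$ be the event that the hypotheses of Lemma D.1 hold and no null statistic exceeds $2l$. The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) and a union bound give
$$\mathbb P(\mathcal E^c)\le2e^{-2m^{1/3}}+m\bar\Phi(2l)+\delta_m\le2/m+\delta_m .$$
On $\mathcal E$, part (i) follows from Lemma D.1 and Theorem 1(ii).

For part (ii), consider the filtration that, at time $t$, reveals all null and non-null labels and the value of every $Z_i\le t$. Let $N(t)$ be the number of null statistics above $t$. Given the labels, the null statistics are i.i.d. from $F_0$. Thus $N(t)/\bar F_0(t)$ is a nonnegative right-continuous martingale with mean $m\pi_0$.

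The point $\xi$ is a stopping time, at which $\hat F_0$ and $\tilde\pi$ are known. Hence $T$ is a stopping time. When $T$ is finite, right-continuity gives $m\tilde\pi\{1-\hat F_0(T)\}\le qR(T)$.

On $\mathcal E$, no null is rejected if $T>2l$. If $T\le2l$, then (4) and Theorem 1(ii) give
$$\frac{N(T)}{R(T)}\le\frac{q}{(1-m^{-c})^2}\cdot\frac{N(T)}{m\pi_0\bar F_0(T)} .$$
By optional stopping, the last factor, set to zero when $T=\infty$, has expectation at most one. Adding $\mathbb P(\mathcal E^c)$ completes the proof. ∎

## Appendix E. Proofs of Theorem 4 and Proposition 1

*Proof of Theorem 4.* (i) Put $x=\Phi^{-1}(1-\tau)$ for D-StBH and C-StBH, and $x=\Phi^{-1}(1-\lambda)$ for StBH. Each method rejects only statistics that are at least $x$, and $x>\xi$. Its multiplier converges to $\int_If\big/\int_I\phi$, where $I$ is an interval with left endpoint $x$, or $I=(-\infty,x)$ for StBH.

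The function $f-g^*$ is analytic and not identically zero. Theorem 1 and (3) therefore give $\int_If>\int_Ig^*$. Since $L^*$ is nonincreasing,
$$\frac{\int_If}{\int_I\phi}>\frac{\int_Ig^*}{\int_I\phi}\ge\frac{\pi^*\bar F^*(x)}{\bar\Phi(x)} .$$

The function $t\mapsto\hat\pi_0\{1-\hat F_0(t)\}/\bar\Phi(t)$ is nonincreasing. By (4), its value at $x$ converges in probability to the last ratio above. So, with probability tending to one,
$$\hat\pi_0\{1-\hat F_0(t)\}<\check\pi\,\bar\Phi(t)\qquad\text{for all }t\ge x.$$
On this event, suppose that the competitor makes a rejection and has threshold $t_0\ge x$. The condition defining $T$ then holds just to the left of $t_0$, so $T<t_0$.

(ii) By (4) and Theorem 2(ii), $\hat\pi_0\to\pi_0$ and $\hat F_0(t)\to F_0(t)$ in probability for every $t$. The convergence is uniform because $F_0$ is a continuous distribution function. Consequently,
$$\hat\pi_0\{1-\hat F_0(t)\}-qR(t)/m\ \longrightarrow\ \pi_0\bar F_0(t)-q\bar F(t)$$
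uniformly in $t$, in probability.

Since $f_1/f_0$ increases strictly to infinity, $\pi_0\bar F_0/\bar F$ decreases strictly from $\pi_0$ to $0$. The limit above is therefore bounded away from zero on $(-\infty,t_q-\varepsilon]$, where it is positive, and it is negative at $t_q+\varepsilon$. Hence $T\to t_q$ in probability. The same argument applies to the oracle. The Glivenko–Cantelli theorem and bounded convergence give the limits of the FDR and TPR. ∎

*Proof of Proposition 1.* Take $G=\pi_0\delta_{-1}+\pi_1\delta_1$ with $2/3<\pi_0<1$. If $M^*$ had no negative atom, then (3) would give
$$L^*\equiv2F(0)>\pi_0>e^{-1/2}=L(0),$$
contrary to Theorem 1. Thus $k\ge1$ in Appendix B. By (B.1) and (V), $G-M^*$ changes sign at least three times. Its positive part lies on $\{-1,1\}$ and its negative part on $(-\infty,0]$, so $M^*$ has an atom below $-1$.

It follows that $F(x)/F^*(x)\to0$ as $x\to-\infty$. Choose $x<0$ with $F(x)/F^*(x)<q\bar F(0)$, and set $\lambda=\bar F^*(x)$.

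Here $W\le3$, so (D.3) shows that $\hat g\to g^*$ in $L^1$ on bounded subintervals of $(-\infty,0]$, in probability. We also have $\int^0\hat g\to F(0)$ and $\hat\pi_0\to\pi^*$. Hence $\hat F_0\to F^*$ pointwise on $(-\infty,0]$, and $\tilde\pi\to F(x)/F^*(x)$.

Therefore $T=0$ with probability tending to one, and the FDR tends to $\pi_0\bar\Phi(1)/\bar F(0)$. This exceeds $1-\varepsilon$ when $\pi_1$ is small enough. ∎

## Appendix F. Grid Approximation

We verify Remark 1. Put $z_0=\min(0,\min_iZ_i)$, and take a grid on $[z_0,0]$ that contains both endpoints and has spacing at most $h$. Start from any member of $\mathcal F$.

Moving the mixing mass below $z_0$ up to $z_0$ raises every density value at the data and lowers the distribution function at $\xi$. It therefore cannot lower the truncated likelihood.

Now split the mass at each $\theta$ between the two neighboring grid points, preserving its mean. By the arithmetic–geometric mean inequality, each density value is multiplied by at least $e^{-h^2/8}$. Since $\sup|\phi'|<1/4$, the distribution function at $\xi$ increases by at most $h^2/32$, from a value of at least $\Phi(\xi)$.

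The normalized log-likelihood thus falls by at most
$$\frac{h^2}{8}+\frac{h^2}{32\,\Phi(\xi)}\le\frac{h^2}{\Phi(\xi)} .$$
When $h^2\le m^{-1/3}\Phi(\xi)$, the grid maximizer is an approximate truncated NPMLE. The same is true of the best among it and the two parametric fits, since those also belong to $\mathcal F$. ∎
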